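\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GM}{\mathtt{GM}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AV}[1]{\operatorname{AVar}[\hat\theta_{\mathrm{#1}}]}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Vanilla Score Matching Can Beat Diffusion-based Denoising: The Exact Price of a Finite Time Horizon}
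\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion-based denoising was recently shown to repair the inefficiency of vanilla score matching for the weight of two Gaussians at distance $2\Delta$, once the time horizon satisfies $T\ge2\log\Delta$. We determine how far this result can be extended. Over all regular Gaussian location mixture models whose means have diameter at most $2\Delta$, in any dimension and with any number of components, we find the exact worst-case ratio between the asymptotic variances of the denoising estimator and maximum likelihood. For $T\ge1$ it has order $(1+\Delta_T)\exp(\Delta_T^2/2)$, where $\Delta_T=e^{-T}\Delta$. We then construct models in which denoising loses a factor of this order while vanilla score matching is almost efficient. Hence denoising is uniformly competitive with vanilla score matching if and only if $T\ge\log\Delta-O(1)$. We also find the exact approximation factor under misspecification, and show that the same horizon is necessary for robustness in the original two-component model.
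\end{abstract}

\section{Introduction}

Score matching \citep{Hyv} fits a model through the gradient of its log-density and therefore needs no normalizing constant. Its statistical cost can be large when the data have well-separated modes, which \citet{KHR} traced to poor isoperimetry. Diffusion models instead use denoising score matching \citep{Vin} at all times $t\in[0,T]$ of an Ornstein--Uhlenbeck (OU) process. \citet{CKMM} proved that the resulting diffusion-based denoising score matching estimator (DDSME) is as efficient as the maximum likelihood estimator (MLE) if $T$ grows suitably with the sample size.

\citet{LKL}, henceforth LKL, compared the DDSME at a fixed horizon with the vanilla score matching estimator (SME). Their model reduces to
\begin{equation}\label{eq:lkl}
P_\theta=\theta\cN(\Delta,1)+(1-\theta)\cN(-\Delta,1),\qquad\theta\in[\eta,1-\eta].
\end{equation}
They showed that the asymptotic variance of the SME satisfies
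\begin{equation}\label{eq:lklbound}
\AV{SM}\gtrsim_\eta\Delta\exp(\Delta^2/2),
\end{equation}
whereas the DDSME has an error bound free of $\Delta$ for large $\Delta$ and $T\ge2\log\Delta$. They argue that \eqref{eq:lkl} is representative of richer mixtures, and in their Remark 3.3 they anticipate an extension to misspecified models. They give no lower bound for the DDSME. Two questions arise.

\medskip\noindent\textbf{Question 1:} What is the best guarantee for the DDSME that holds for all Gaussian mixture models, well specified or not, and which horizon does it require?

\medskip\noindent\textbf{Question 2:} If the horizon is shorter, is the DDSME at least never much worse than the SME?

\medskip
We answer the first question with exact constants and the second in the negative. Both answers depend on one number $\kappa=\kappa(\Delta,T)$, defined in \eqref{eq:kappa} from the model \eqref{eq:lkl} at $\theta=1/2$. With $\Delta_T=e^{-T}\Delta$, it satisfies
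\begin{equation}\label{eq:order}
1/\kappa\asymp(1+\Delta_T)\exp(\Delta_T^2/2)\qquad\text{for }T\ge1.
\end{equation}
In the worst case, then, denoising only replaces $\Delta$ by $\Delta_T$ in \eqref{eq:lklbound}.

\paragraph{Our contributions.}
Consider Gaussian location mixtures whose means have diameter at most $2\Delta$.
\begin{enumerate}
\item The population denoising loss is at least $\kappa$ times the Kullback--Leibler (KL) divergence, for every mixture and every data distribution. The constant is optimal (Theorem~\ref{thm:curv}).
\item The worst-case variance ratio of the DDSME to the MLE is exactly $(1+\kappa)^2/(4\kappa)$ (Theorem~\ref{thm:eff}). No reweighting of the noise levels improves the exponent in \eqref{eq:order} (Proposition~\ref{prop:weights}).
\item There are mixture-weight models in which the SME is almost efficient and the DDSME suffers this worst-case loss, up to an absolute constant (Theorem~\ref{thm:rev}).
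\item Under misspecification, the optimal KL approximation factor is exactly $1/\kappa$ (Theorem~\ref{thm:mis}). In \eqref{eq:lkl} itself, contaminating a fraction $\varepsilon$ of the data causes a worst-case bias of order $1\wedge(\varepsilon/\kappa)$ (Proposition~\ref{prop:huber}).
\end{enumerate}

\paragraph{Further related work.}
\citet{QR} proved polynomial variance bounds for annealed score matching on Gaussian mixtures. \citet{DMWC} bounded from below the sensitivity of the denoising loss to the weight of two Gaussians. \citet{LH} studied the blindness of a fixed noise level to the weights in mixed linear regression, and \citet{Miy} studied the variance of denoising for linear approximation families. We are not aware of an earlier sharp worst-case bound at a finite horizon, or of an example like Theorem~\ref{thm:rev}.

Theorem~\ref{thm:curv} is a strong data processing inequality. \citet{KO} bound the constant in such inequalities through the log-Sobolev constant, and \citet{CCN} bound the latter for Gaussian mixtures. Applied at time $T-1$, their results give Theorem~\ref{thm:curv} with $\exp(-O(1+\Delta_T^2))$ in place of $\kappa$. The sufficiency of $T\ge\log\Delta-O(1)$ can therefore also be derived from their work. The exact constants and the lower bounds are the new part.

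Our proof uses the two-point maximum principle of \citet{AC}, whose probabilistic counterpart is coupling by reflection \citep{CW}. \citet{Con} applied that coupling to Hamilton--Jacobi--Bellman equations, with the same hyperbolic tangent profile that appears here. We combine it with an alternating maximization in the style of \citet{Bla}. The use of Kantorovich's inequality to bound efficiency is classical for least squares \citep{BW}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the models and estimators. Section~\ref{sec:main} contains the results, and Section~\ref{sec:disc} discusses their scope. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\varphi$ for the standard Gaussian density, $\Phi$ for its distribution function on $\R$, and $Z$ for a standard Gaussian vector. The Euclidean norm is $|\cdot|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, unless a subscript indicates a dependence.

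Let $P$ have density $f$ and let $X_0\sim P$ be independent of $Z$. Put $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}Z$, with law $P_t$ and density $f_t$. The noising and denoising operators are
\[
U_tg(x)=\E[g(X_t)\mid X_0=x],\qquad K_th(y)=\E[h(X_0)\mid X_t=y].
\]
They are adjoint contractions between $L^2(P_t)$ and $L^2(P)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $L_0^2(P)$ for its centered functions. For vector-valued functions, $\langle g,h\rangle=\E_P[gh^\top]$. Define
\[
Ah=h-U_TK_Th,\qquad Lh=-\dv\nabla h-\nabla\log f\cdot\nabla h.
\]
Then $0\preceq A\preceq\mathrm{Id}$ and $\langle h,Ah\rangle=\E\Var(h(X_0)\mid X_T)$. For smooth positive $f$, the closure of $L$ from $C_c^\infty$ is self-adjoint \citep[Section 3.2]{BGL}. We denote it by $L$ as well.

For a uniform sign $S$ independent of $Z\sim\cN(0,1)$ and for $r\ge0$, set
\begin{equation}\label{eq:mmse}
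\mmse(r)=\E\Var(S\mid rS+Z)=e^{-r^2/2}\,\E\sech(rZ)\asymp\frac{e^{-r^2/2}}{1+r}.
\end{equation}
The second equality holds because $\E[S\mid rS+Z=y]=\tanh(ry)$ and $rS+Z$ has density $e^{-r^2/2}\cosh(ry)\varphi(y)$.

\subsection{Statistical model}

For $\Delta>0$, let $\GM(\Delta)$ consist of all laws of $M+Z$ in any dimension $d$, where $M$ is independent of $Z$ and takes values in a set of diameter at most $2\Delta$. If $P\in\GM(\Delta)$, then $P_t$ is the law of $e^{-t}M+Z$. It belongs to $\GM(\Delta_t)$, where $\Delta_t=e^{-t}\Delta$. A bar marks objects associated with
\[
\bar P=\tfrac12\cN(\Delta,1)+\tfrac12\cN(-\Delta,1).
\]

A \emph{weight model} is a family $P_\theta=\theta P'+(1-\theta)P''$, $\theta\in[\eta,1-\eta]$, with true value $\theta_0=1/2$. Here $\eta\in(0,1/2)$, and $P'\ne P''$ are known finite mixtures of unit-variance Gaussians on $\R$ with means in $[-\Delta,\Delta]$. The simplest example is \eqref{eq:lkl}.

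\subsection{Estimators}

For a finite nonzero measure $\Lambda$ on $[0,T]$, consider the contrast
\[
m_\Lambda(P,x)=\int U_t\big(|\nabla\log f_t|^2+2\dv\nabla\log f_t\big)(x)\,\Lambda(\mathrm{d}t).
\]
The estimator $\hat\theta_\Lambda$ minimizes the average of $m_\Lambda(P_\theta,\cdot)$ over $n$ independent observations. The unit mass at $0$ gives the SME. Lebesgue measure gives the DDSME: by Gaussian integration by parts, its contrast $m_{\mathrm{DDSM}}$ is the one used by LKL. As there, the expectation over the noise is exact. The following identity is known; see \citet{CKMM}.

\begin{lemma}[Likelihood identity]\label{lem:id}
For $P\in\GM(\Delta)$,
\[
m_{\mathrm{DDSM}}(P,x)=U_T\log f_T(x)-\log f(x)-dT.
\]
\end{lemma}
\begin{proof}
For $\ell_t=\log f_t$, the Fokker--Planck equation reads $\partial_t\ell_t=\dv\nabla\ell_t+|\nabla\ell_t|^2+x\cdot\nabla\ell_t+d$. The generator of $U_t$ is $\dv\nabla-x\cdot\nabla$, so $\partial_tU_t\ell_t=U_t(|\nabla\ell_t|^2+2\dv\nabla\ell_t+d)$. All terms grow polynomially, and we may integrate over $[0,T]$.
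\end{proof}

Thus, if the data have law $Q$ with $\KL(Q\|P)<\infty$, the population loss equals
\[
D_T(Q,P)=\KL(Q\|P)-\KL(Q_T\|P_T)
\]
up to a term that does not depend on $P$.

\section{Main results}\label{sec:main}

We first determine the curvature of the denoising loss. We then turn to efficiency and to the comparison with the SME, and finally to misspecification.

\subsection{Assumptions}

The statements about variances use the following assumption. It allows unknown weights and unknown means, and every weight model satisfies it.

\begin{assumption}[Regular mixture model]\label{ass}
The set $\Theta\subset\R^k$ is compact and
\[
P_\theta=\sum_{j=1}^J\pi_j(\theta)\cN(\mu_j(\theta),\mathbb I_d)\in\GM(\Delta).
\]
The functions $\pi_j>0$ and $\mu_j$ are twice continuously differentiable near $\Theta$. The data have law $P=P_{\theta_0}$, where $\theta_0$ is an interior point and $P_\theta\neq P$ for $\theta\ne\theta_0$. The parameter score $s=\nabla_\theta\log f_\theta|_{\theta_0}$ has nonsingular Fisher information $\cI=\langle s,s\rangle$.
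\end{assumption}

\begin{lemma}[Asymptotic variances]\label{lem:avar}
Under Assumption~\ref{ass}, $\sqrt n(\hat\theta-\theta_0)$ is asymptotically centered normal with covariance
\[
\langle s,Bs\rangle^{-1}\langle Bs,Bs\rangle\langle s,Bs\rangle^{-1}\succeq\cI^{-1}.
\]
Here $B=\mathrm{Id}$ for the MLE, $B=L$ for the SME, and $B=A$ for the DDSME. For $\hat\theta_\Lambda$, it is $B=A_\Lambda:=2\int U_tL_tK_t\,\Lambda(\mathrm{d}t)$, where $L_t$ is the operator $L$ of $P_t$.
\end{lemma}

The proof is in Appendix~\ref{app:avar}. For $k=1$, the ratio to the variance of the MLE is therefore
\[
\mathcal R_B(s)=\frac{\|s\|^2\,\|Bs\|^2}{\langle s,Bs\rangle^2}.
\]

\subsection{The curvature of the denoising loss}

For $\Delta,T>0$, define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\Delta,T)=\inf\big\{\langle h,\bar Ah\rangle:\ h\in L_0^2(\bar P),\ \|h\|=1\big\}.
\end{equation}
Thus $1-\kappa$ is the squared maximal correlation of $X_0$ and $X_T$ under $\bar P$. LKL showed in their Proposition 3.7 that $\bar P$ has the worst isoperimetric constant in the family \eqref{eq:lkl}. For the denoising loss, it is least favorable in all of $\GM(\Delta)$.

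\begin{theorem}[Optimal curvature]\label{thm:curv}
Let $P\in\GM(\Delta)$. For every $Q$ with $\KL(Q\|P)<\infty$,
\[
\kappa\KL(Q\|P)\le D_T(Q,P)\le\KL(Q\|P).
\]
Moreover, $\kappa\,\mathrm{Id}\preceq A\preceq\mathrm{Id}$ on $L_0^2(P)$. For $P=\bar P$, neither statement holds with a constant larger than $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:curv}. We repeatedly replace $Q$ by a law that violates the inequality at least as much. The modulus of continuity of $\log(\mathrm dQ/\mathrm dP)$ along this nonlinear iteration is bounded by a linear iteration for $\bar P$. That bound tends to zero, so there was no violation to begin with.

The next result, proved in Appendix~\ref{app:kappa}, gives \eqref{eq:order}.

\begin{proposition}[Size of $\kappa$]\label{prop:kappa}
For all $\Delta,T>0$,
\[
(1-e^{-T})\mmse(\Delta_T)\le\kappa\le\mmse(\Delta_T).
\]
\end{proposition}

\subsection{The weakness of diffusion-based denoising}

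To construct examples, we use that any centered function is close to the score of a weight model. The proof is in Appendix~\ref{app:real}.

\begin{lemma}[Realization by weight models]\label{lem:real}
Let $P$ be a finite mixture of unit-variance Gaussians on $\R$ with means in $[-\Delta,\Delta]$, and let $0\ne s\in L_0^2(P)$. There is a sequence of weight models along which
\[
\AV{DDSM}/\AV{ML}\to\mathcal R_A(s).
\]
If $s$ is in the domain of $L$, the sequence can be chosen so that also $\AV{SM}/\AV{ML}\to\mathcal R_L(s)$.
\end{lemma}

\begin{theorem}[Exact worst-case efficiency]\label{thm:eff}
Under Assumption~\ref{ass}, for every $T>0$,
\[
\AV{DDSM}\preceq\frac{(1+\kappa)^2}{4\kappa}\AV{ML}.
\]
For every $\Delta$ and $T$, the constant is the smallest possible, even among weight models.
\end{theorem}

\begin{proof}
Put $H=\langle s,As\rangle$ and $V=\langle As,As\rangle$. Theorem~\ref{thm:curv} gives $(A-\kappa\,\mathrm{Id})(\mathrm{Id}-A)\succeq0$. Hence
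\[
V\preceq(1+\kappa)H-\kappa\cI\preceq\frac{(1+\kappa)^2}{4\kappa}H\cI^{-1}H.
\]
The second inequality holds because the difference equals $\kappa G\cI^{-1}G$ with $G=\frac{1+\kappa}{2\kappa}H-\cI$. Lemma~\ref{lem:avar} yields the upper bound.

For sharpness, work in $L_0^2(\bar P)$. A minimizing sequence $u_j$ in \eqref{eq:kappa} satisfies $\|\bar Au_j-\kappa u_j\|\to0$, because $0\preceq\bar A-\kappa\,\mathrm{Id}\preceq\mathrm{Id}$. Let $v_j$ be $\sin(jx)$ scaled to unit norm. The Riemann--Lebesgue lemma and bounded convergence give $\bar K_Tv_j\to0$ in $L^2(\bar P_T)$, so $\|\bar Av_j-v_j\|\to0$. Since $\bar A$ is symmetric and $\kappa<1$, it follows that $\langle u_j,v_j\rangle\to0$. For $s_j=u_j+\sqrt\kappa\,v_j$ we obtain
\[
\|s_j\|^2\to1+\kappa,\qquad\langle s_j,\bar As_j\rangle\to2\kappa,\qquad\|\bar As_j\|^2\to\kappa(1+\kappa).
\]
Thus $\mathcal R_{\bar A}(s_j)\to(1+\kappa)^2/(4\kappa)$, and Lemma~\ref{lem:real} finishes the proof.
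\end{proof}

\begin{remark}[Choice of $T$]
Let $\Delta\to\infty$. If $T=\log(\Delta/r)$ with $r$ fixed, then $\kappa\to\mmse(r)$, which gives the limiting worst-case efficiency explicitly. With the tuning $T=2\log\Delta$ of LKL, the bound $\mmse(r)\ge1-r^2$ shows that the variance ratio is $1+O(\Delta^{-4})$, uniformly over regular mixture models.
\end{remark}

One might expect the models that are hard for the DDSME to be harder still for the SME. But $\mathcal R_L(s)=1$ for every nonconstant eigenfunction $s$ of $L$, however small its eigenvalue. Such a function can be nearly the worst direction for $A$.

\begin{lemma}[An eigenfunction that is hard for denoising]\label{lem:eig}
There are absolute constants $r_0\ge z>0$ with the following property. Let $T\ge1$ and $\Delta_T\ge r_0$, and put
\[
P=(1-p)\bar P+p\,\cN(z,1),\qquad p=\mmse(\Delta_T).
\]
Then $L$ has a smallest positive eigenvalue, and a corresponding eigenfunction $s$ satisfies $\mathcal R_A(s)\gtrsim1/p$.
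\end{lemma}

The proof is in Appendix~\ref{app:eig}. The light component lies slightly to the right of the midpoint, so the valley on its left is much deeper than the one on its right. The eigenfunction therefore treats it as part of the right mode. Noise, however, sends it to either side with constant probability. A fraction $p$ of the observations then contributes terms of order one to the gradient of the loss, whose curvature is only of order $p$. The variance is at least of order $p/p^2$.

\begin{theorem}[The SME can beat the DDSME]\label{thm:rev}
There is an absolute constant $c>0$ such that, for all $\Delta>0$, $T\ge1$ and $\varepsilon>0$, some weight model satisfies
\begin{align*}
\AV{SM}&\le(1+\varepsilon)\AV{ML},\\
\AV{DDSM}&\ge c\,(1+\Delta_T)\exp(\Delta_T^2/2)\AV{ML}.
\end{align*}
Up to an absolute constant, no model satisfying Assumption~\ref{ass} has a larger ratio between the variances of the DDSME and the SME.
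\end{theorem}

\begin{proof}
If $\Delta_T\ge r_0$, apply Lemma~\ref{lem:real} to the pair $(P,s)$ of Lemma~\ref{lem:eig}, and use $\mathcal R_L(s)=1$ and \eqref{eq:mmse}. If $\Delta_T<r_0$, the second inequality holds in every model once $c$ is small, so we may use $P=\cN(0,1)$ and $s(x)=x$. The last claim follows from Theorem~\ref{thm:eff}, \eqref{eq:order} and $\AV{SM}\succeq\AV{ML}$.
\end{proof}

Other weightings of the noise levels do not change the worst-case exponent. The example is explicit and is given in Appendix~\ref{app:weights}.

\begin{proposition}[Lower bound for every weighting]\label{prop:weights}
For all $\Delta,T>0$ and every finite nonzero measure $\Lambda$ on $[0,T]$, there is a model satisfying Assumption~\ref{ass}, with four components in $\R^2$ and $k=1$, such that
\[
\operatorname{AVar}[\hat\theta_\Lambda]\gtrsim\frac{\exp(\Delta_T^2/2)}{1+\Delta_T}\AV{ML}.
\]
\end{proposition}

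\subsection{The cost of misspecification}

We now drop Assumption~\ref{ass}. The population MLE selects the member of the model that is closest to the data distribution in KL. The population DDSME does so up to the following factor.

\begin{theorem}[Exact approximation factor]\label{thm:mis}
Let $\mathcal M\subset\GM(\Delta)$ be a family on $\R^d$, and let $Q$ have finite KL divergence from its members. If $P^*$ minimizes $D_T(Q,\cdot)$ over $\mathcal M$, then
\[
\KL(Q\|P^*)\le\frac1\kappa\inf_{P\in\mathcal M}\KL(Q\|P).
\]
For every $\Delta$ and $T$, the factor is the smallest possible, even for families of two finite mixtures on $\R$.
\end{theorem}

\begin{proof}
For $P\in\mathcal M$, Theorem~\ref{thm:curv} gives
\[
\kappa\KL(Q\|P^*)\le D_T(Q,P^*)\le D_T(Q,P)\le\KL(Q\|P).
\]
Sharpness is shown in Appendix~\ref{app:mis}.
\end{proof}

The same quantity governs the model of LKL. For $Q=(1-\varepsilon)P_{1/2}+\varepsilon G$, consider the minimizers of
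\[
\mathcal L(\theta)=\E_Q\big[m_{\mathrm{DDSM}}(P_\theta,X)-m_{\mathrm{DDSM}}(P_{1/2},X)\big]
\]
over $[\eta,1-\eta]$. Let $\mathrm{Bias}(\varepsilon)$ be the supremum of their distances from $1/2$, taken over all laws $G$.

\begin{proposition}[Contamination]\label{prop:huber}
In the model \eqref{eq:lkl}, let $T\ge1$, $0<\varepsilon\le1/2$, and let $\Delta$ exceed a constant depending on $\eta$. Then
\[
\mathrm{Bias}(\varepsilon)\asymp_\eta1\wedge\frac{\varepsilon}{\kappa}.
\]
The corresponding bias of the MLE is $\lesssim_\eta\varepsilon$.
\end{proposition}

The proof is in Appendix~\ref{app:huber}. Our results combine into one statement about the horizon.

\begin{corollary}[Necessary and sufficient horizon]
Let $T=T(\Delta)\ge1$ and $\Delta\to\infty$. The following are equivalent, with all constants independent of $\Delta$.
\begin{enumerate}
\item $T\ge\log\Delta-O(1)$.
\item $\AV{DDSM}\preceq O(1)\AV{ML}$, uniformly over regular mixture models.
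\item $\AV{DDSM}\preceq O(1)\AV{SM}$, uniformly over regular mixture models.
\item The KL approximation factor is $O(1)$, uniformly over $\mathcal M$ and $Q$.
\item In \eqref{eq:lkl} with $\eta$ fixed, $\mathrm{Bias}(\varepsilon)=O(\varepsilon)$ uniformly in $\varepsilon\in(0,1/2]$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:order}, the first statement says that $1/\kappa$ is bounded. So does each of the others, by Theorems~\ref{thm:eff}, \ref{thm:rev} and \ref{thm:mis} and Proposition~\ref{prop:huber}, respectively.
\end{proof}

\section{Discussion}\label{sec:disc}

The robustness of the DDSME to mode separation extends from the model of LKL to all regular Gaussian location mixture models, with half their horizon. For a uniform guarantee, the horizon cannot be shortened further by more than a constant. Below that threshold, denoising can be exponentially worse than vanilla score matching. On the models of Theorem~\ref{thm:rev}, estimation is almost efficient without noise and again at very long horizons, but inefficient in between.

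Three limitations remain. First, our statements concern asymptotic variances and population minimizers, and we do not bound the sample size at which they take effect. Second, the models from Lemma~\ref{lem:real} come from an approximation argument. They may have many components and small Fisher information, and we compare estimators through variance ratios. Third, our variance lower bounds concern the worst case over models. They make no claim about the shortest horizon for \eqref{eq:lkl} when that model is exactly correct.

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:avar}}\label{app:avar}

The contrasts and their first two derivatives in $\theta$ are bounded by a polynomial in $x$, uniformly over $\Theta$. Integration by parts shows that the excess population loss is
\[
\int\E\big|\nabla\log f_{\theta,t}(X_t)-\nabla\log f_t(X_t)\big|^2\,\Lambda(\mathrm dt).
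\]
Gaussian convolution is injective, so this vanishes only at $\theta_0$. We have $\nabla_\theta\log f_{\theta,t}|_{\theta_0}=K_ts$. Hence the gradient of the contrast at $\theta_0$ is $-A_\Lambda s$, and the Hessian of the population loss is $\langle s,A_\Lambda s\rangle$.

This Hessian is nonsingular. Indeed, for a null vector $\alpha$, the centered function $K_t(\alpha\cdot s)$ is constant for some $t$. Injectivity gives $\alpha\cdot s=0$, so $\alpha=0$.

We have thus verified a unique minimizer on a compact set, a square-integrable Lipschitz envelope and a nonsingular second-order expansion. Theorems 5.7 and 5.23 of \citet{Vaa} give consistency and asymptotic normality with the stated covariance. For the SME, $A_\Lambda=2L$. For the DDSME, differentiating Lemma~\ref{lem:id} gives $A_\Lambda s=As$. The MLE is treated in the same way. The lower bound by $\cI^{-1}$ is the matrix Cauchy--Schwarz inequality.\qed

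\subsection{Proof of Theorem~\ref{thm:curv}}\label{app:curv}

The upper bound on $D_T$ is immediate. We prove the lower bound in five steps.

\medskip\noindent\textbf{Step 1: Comparing drifts.}
Let $\varrho=f/\varphi$. Reversibility of the OU process gives $K_tg=U_t(g\varrho)/U_t\varrho$. Consequently,
\begin{equation}\label{eq:pde}
\partial_tK_tg=\dv\nabla K_tg+b_t\cdot\nabla K_tg,\qquad b_t(y)=-y+2\E[e^{-t}M\mid X_t=y].
\end{equation}
In particular, $\bar b_t(z)=-z+2\Delta_t\tanh(\Delta_tz)$. Suppose that $y-y'=2z\mathbf e$, where $z>0$ and $|\mathbf e|=1$. We claim that
\begin{equation}\label{eq:drift}
(b_t(y)-b_t(y'))\cdot\mathbf e\le2\bar b_t(z).
\end{equation}
By the diameter bound, there is a constant $c$ such that $\xi=e^{-t}M\cdot\mathbf e-c$ satisfies $|\xi|\le\Delta_t$. If $\xi$ is almost surely constant, the claim is clear. Otherwise $\zeta(r)=\E[\xi\mid X_t=y'+r\mathbf e]$ lies in $(-\Delta_t,\Delta_t)$, and
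\[
0\le\zeta'(r)=\Var(\xi\mid X_t=y'+r\mathbf e)\le\Delta_t^2-\zeta(r)^2.
\]
The last step is the variance bound of \citet{BD}. Hence $\operatorname{artanh}(\zeta/\Delta_t)$ is nondecreasing and $\Delta_t$-Lipschitz. For $\alpha\ge\alpha'$,
\[
\tanh\alpha-\tanh\alpha'=\frac{2\sinh(\alpha-\alpha')}{\cosh(\alpha+\alpha')+\cosh(\alpha-\alpha')}\le2\tanh\frac{\alpha-\alpha'}2.
\]
Therefore $\zeta(2z)-\zeta(0)\le2\Delta_t\tanh(\Delta_tz)$, which gives \eqref{eq:drift}.

\medskip\noindent\textbf{Step 2: Comparing moduli of continuity.}
Say that $\omega:\R\to\R$ \emph{controls} $h:\R^d\to\R$ if $\omega$ is odd, nondecreasing, bounded and Lipschitz, and
\[
h(y)-h(y')\le2\omega(|y-y'|/2)\qquad\text{for all }y,y'.
\]
We show that if $\omega$ controls $h$, then
\begin{equation}\label{eq:control}
\bar K_T\omega\ \text{ controls }\ \log K_Te^h,\qquad U_T\omega\ \text{ controls }\ U_Th.
\end{equation}
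Put $u(t,\cdot)=\log K_te^h$ and $w(t,\cdot)=\bar K_t\omega$. Both are bounded, continuous for $t\ge0$ and smooth for $t>0$. By \eqref{eq:pde},
\[
\partial_tu=\dv\nabla u+b_t\cdot\nabla u+|\nabla u|^2,\qquad\partial_tw=w''+\bar b_tw'.
\]
The function $w(t,\cdot)$ is odd by symmetry. It is nondecreasing because the laws of $X_0$ given $X_t=y$ have a monotone likelihood ratio in $y$. Differentiating $w=U_t(\omega\bar\varrho)/U_t\bar\varrho$ and using $|\bar\varrho'|\le\Delta\bar\varrho$ gives $w'\le\operatorname{Lip}(\omega)+2\Delta\sup|\omega|$.

For a constant $C>0$ chosen below and $0<\varepsilon\le e^{-CT}$, let $\delta=\delta(t)=\varepsilon e^{Ct}$ and
\[
\Psi(t,y,y')=u(t,y)-u(t,y')-2w(t,|y-y'|/2)-\delta\,(1+|y|^2+|y'|^2).
\]
On $[0,T]\times\R^{2d}$, this function is negative at $t=0$, on the diagonal, and outside a compact set. Suppose that it is not negative everywhere. At the first time it vanishes, it has a spatial maximum at some $y\ne y'$, and $\partial_t\Psi\ge0$ there. Write $y-y'=2z\mathbf e$ as above, and evaluate the derivatives of $w$ at $(t,z)$. The first-order conditions are
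\[
\nabla u(y)=w'\mathbf e+2\delta y,\qquad\nabla u(y')=w'\mathbf e-2\delta y'.
\]
Add the second-order conditions in the direction $(\mathbf e,-\mathbf e)$ and in the directions $(\mathbf e_i,\mathbf e_i)$, where the $\mathbf e_i$ form an orthonormal basis of $\mathbf e^\perp$. This yields
\[
\dv\nabla u(y)-\dv\nabla u(y')\le2w''+4d\delta.
\]
Let $R$ be a bound on $|M|$. From \eqref{eq:drift}, $w'\ge0$ and $b_t(y)\cdot y\le2R|y|$, we get
\[
b_t(y)\cdot\nabla u(y)-b_t(y')\cdot\nabla u(y')\le2\bar b_t(z)w'+4R\delta(|y|+|y'|).
\]
In the nonlinear term, the leading parts cancel:
\[
|\nabla u(y)|^2-|\nabla u(y')|^2=4\delta w'\,\mathbf e\cdot(y+y')+4\delta^2(|y|^2-|y'|^2).
\]
Since $\delta\le1$, these three displays give
\[
\partial_t\Psi\le(C_0-C)\,\delta\,(1+|y|^2+|y'|^2),
\]
where $C_0$ depends only on $d$, $R$ and $\sup w'$. For $C>C_0$ this is a contradiction. Letting $\varepsilon\downarrow0$ proves the first part of \eqref{eq:control}. The second follows from the same argument with $u=U_th$ and $w=U_t\omega$. There the drifts are $-y$ and $-z$, and the nonlinear term is absent.

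\medskip\noindent\textbf{Step 3: A monotone iteration.}
Fix $\beta>1-\kappa$ and put $F(Q)=\KL(Q_T\|P_T)-\beta\KL(Q\|P)$. For bounded $h$, let $Q^h$ be the probability measure proportional to $e^hP$, and define
\[
g=\log K_Te^h,\qquad h^+=\beta^{-1}U_Tg.
\]
The Donsker--Varadhan formula gives
\[
F(Q)\ge\E_Q[U_Tg]-\log\E_{P_T}e^g-\beta\KL(Q\|P).
\]
Equality holds at $Q=Q^h$, because $(Q^h)_T$ is proportional to $e^gP_T$. By the Gibbs variational principle, the right-hand side is maximized at $Q^{h^+}$. Hence $F(Q^h)\le F(Q^{h^+})$.

\medskip\noindent\textbf{Step 4: The iteration converges to $P$.}
Let $h_0$ be bounded and Lipschitz. It is controlled by a truncated linear function $\omega_0$. Put $h_{j+1}=h_j^+$. By \eqref{eq:control}, $h_j$ is controlled by $\omega_j=(\beta^{-1}U_T\bar K_T)^j\omega_0$. Odd functions are centered under $\bar P$, so \eqref{eq:kappa} gives
\[
\|\omega_j\|_{L^2(\bar P)}\le\big((1-\kappa)/\beta\big)^j\|\omega_0\|_{L^2(\bar P)}\to0.
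\]
Since $\omega_j$ is odd and nondecreasing, $\omega_j(1)\to0$. Dividing the segment from $0$ to $x$ into pieces of length at most $2$ shows that
\[
|h_j(x)-h_j(0)|\le2\omega_j(1)(1+|x|).
\]
As $P$ has all exponential moments, dominated convergence gives $\KL(Q^{h_j}\|P)\to0$. Step 3 and data processing now yield
\[
F(Q^{h_0})\le F(Q^{h_j})\le\KL(Q^{h_j}\|P)\to0.
\]
Letting $\beta\downarrow1-\kappa$ proves $\KL(Q_T\|P_T)\le(1-\kappa)\KL(Q\|P)$ for $Q=Q^{h_0}$.

\medskip\noindent\textbf{Step 5: Approximation and linearization.}
For general $Q$, truncate $\log(\mathrm dQ/\mathrm dP)$ from both sides, mollify it and normalize. By dominated convergence, this gives laws of the form treated in Step 4 that converge to $Q$ in total variation and whose divergences from $P$ converge to $\KL(Q\|P)$. Lower semicontinuity of KL at time $T$ extends the inequality to $Q$.

Finally, let $h$ be bounded and centered, and let $Q=(1+\varepsilon h)P$. Then
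\[
\KL(Q\|P)=\tfrac12\varepsilon^2\|h\|^2+O(\varepsilon^3),\qquad D_T(Q,P)=\tfrac12\varepsilon^2\langle h,Ah\rangle+O(\varepsilon^3).
\]
Such functions are dense in $L_0^2(P)$. This proves the operator bound and, by \eqref{eq:kappa}, sharpness at $\bar P$.\qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Write $X_0=\Delta S+Z_0$ and $X_T=\Delta_TS+Z_1$. Here $Z_0,Z_1$ are jointly standard Gaussian with correlation $a=e^{-T}$, independent of $S$. Testing \eqref{eq:kappa} with a multiple of $\E[S\mid X_0]$ gives
\[
\kappa\le1-\frac{1-\mmse(\Delta_T)}{1-\mmse(\Delta)}\le\mmse(\Delta_T).
\]

For the lower bound, take a centered $h$ of unit norm. Write $h(X_0)=cS+N$, where $\E[N\mid S]=0$ and $v=\E N^2=1-c^2$. Let $N'=\E[N\mid S,X_T]$. The maximal correlation of $Z_0$ and $Z_1$ is $a$, so $\E N'^2\le a^2v$. We have
\[
\langle h,\bar Ah\rangle=(v-\E N'^2)+\E\Var(cS+N'\mid X_T).
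\]
Apply $(x+y)^2\ge(1-a)x^2-(a^{-1}-1)y^2$ to the conditionally centered versions of $cS$ and $N'$. This gives
\begin{align*}
\langle h,\bar Ah\rangle&\ge(1-a^2)v+(1-a)c^2\mmse(\Delta_T)-a(1-a)v\\
&=(1-a)\big(v+c^2\mmse(\Delta_T)\big)\ge(1-a)\mmse(\Delta_T).\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

\noindent\textbf{Step 1: Density.}
Let $\cS$ consist of the functions $g/f$ with
\begin{equation}\label{eq:g}
g=\sum_{j=1}^Jc_j\varphi(\cdot-\mu_j),\qquad J<\infty,\quad\mu_j\in[-\Delta,\Delta],\quad\sum_jc_j=0.
\end{equation}
We show that $\cS$ is dense in the centered part of the domain of $L$ for the graph norm, and hence also in $L_0^2(P)$.

Let $W$ be the Hilbert space of functions $G$ with $G,G',G''\in L^2(\cN(0,2))$. Both $C_c^\infty$ and the polynomials are dense in $W$ \citep[Chapter 1]{Bog}. For $\varrho=f/\varphi$, the first two derivatives of $\log\varrho$ are bounded, and $1/\varrho(x)\le Ce^{\Delta|x|}$. Here and below, $C$ may depend on the fixed mixtures. It follows that
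\[
|G/\varrho|+|L(G/\varrho)|\le C(1+|x|)(|G|+|G'|+|G''|)/\varrho.
\]
Since $(1+|x|)^2\varphi(x)/\varrho(x)\le Ce^{-x^2/4}$, the map $G\mapsto G/\varrho$ is bounded from $W$ into the domain of $L$. Its range contains $C_c^\infty$ and is therefore dense.

The functions $e^{\mu x}$ with $|\mu|\le\Delta$ span a dense subspace of $W$. Indeed, if $G$ is orthogonal to them, the entire function $\mu\mapsto\langle G,e^{\mu x}\rangle_W$ vanishes identically. Its derivatives at zero show that $G$ is orthogonal to all polynomials.

Hence the functions $\varphi(x-\mu)/f(x)=e^{-\mu^2/2}e^{\mu x}/\varrho(x)$ span a dense subspace of the domain. This span contains the constants, and its centered elements are exactly those of $\cS$.

\medskip\noindent\textbf{Step 2: The models.}
The functionals $\mathcal R_A$ and $\mathcal R_L$ are continuous at $s$ in the respective norms, and they are invariant under scaling. We may thus assume $s=g/f\in\cS$ with $|c_j|\le1/J$. For $0<\delta\le1/2$, put
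\begin{equation}\label{eq:fdelta}
f^\delta=(1-\delta)f+\frac\delta J\sum_{j=1}^J\varphi(\cdot-\mu_j).
\end{equation}
Both $f^\delta+\delta g$ and $f^\delta-\delta g$ are mixture densities. They define a weight model with true density $f^\delta$ and score proportional to $s^\delta=g/f^\delta$.

As $\delta\downarrow0$, the function $s^\delta$ and its images under the operators $A$ and $L$ of $f^\delta$ converge pointwise to $s$, $As$ and $Ls$. They are bounded by $Ce^{C|x|}$ uniformly in $\delta$, and $f^\delta\le e^{\Delta|x|}\varphi$. Dominated convergence and Lemma~\ref{lem:avar} give the claim.\qed

\subsection{Proof of Lemma~\ref{lem:eig}}\label{app:eig}

Let $z\ge2$ be a constant, to be fixed at the end, and put $\tau=e^{-z^2/4}$. Since $\Delta\ge e\Delta_T$, by \eqref{eq:mmse} we can choose $r_0\ge z$, depending only on $z$, so that
\[
p\le\tau^2\le1/3\qquad\text{and}\qquad\varphi(\Delta-1)\le p\tau^2.
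\]
All $O(\cdot)$ terms below have absolute constants that do not depend on $z$.

The operator $L$ is unitarily equivalent to a Schr\"odinger operator with potential $\frac14(f'/f)^2+\frac12(f'/f)'$. This potential tends to infinity, so the spectrum is discrete. Let $\lambda$ be the smallest positive eigenvalue and $s$ a corresponding eigenfunction of unit norm. Then $s$ is centered and $\int s'^2f=\lambda$.

\medskip\noindent\textbf{Step 1: The left valley is deeper.}
Put $R_-=\int_{-\Delta}^01/f$ and $R_+=\int_z^\Delta1/f$. For $y\ge0$ we have $\varphi(y+z)\le\tau^2\varphi(y)$. Hence, for $x\in[z,\Delta]$,
\[
f(z-x)\le(1-p)\varphi(\Delta-x+z)+p\varphi(x)\le2\tau^2f(x).
\]
This gives $R_+\le2\tau^2R_-$. On $[-1,0]$ we have $f\le\varphi(\Delta-1)+p\varphi(z)\le2p\tau^2$, so $1/R_-\le2p\tau^2$.

Consider the function that equals $0$ to the left of $-\Delta$, equals $1$ to the right of $0$, and has derivative $1/(R_-f)$ in between. Its energy is $1/R_-$. It takes each of the values $0$ and $1$ with probability at least $1/8$, so its variance is at least $1/16$. Thus $\lambda\le16/R_-$, and
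\begin{equation}\label{eq:lambda}
\lambda\le32p\tau^2,\qquad\lambda R_+\le32\tau^2.
\end{equation}

\medskip\noindent\textbf{Step 2: The shape of the eigenfunction.}
Let $Y\in\{-,\circ,+\}$ label the components with means $\mu_-=-\Delta$, $\mu_\circ=z$ and $\mu_+=\Delta$. Put $c_j=\E[s(X_0)\mid Y=j]$ and $N=s(X_0)-c_Y$. The Gaussian Poincar\'e inequality in each component gives $\E N^2\le\lambda$.

Every component has weight at least $p$, so $\E[s'(X_0)^2\mid Y=j]\le\lambda/p$. Using $\Phi(-|x|)\le\sqrt{\pi/2}\,\varphi(x)$ and \eqref{eq:lambda}, we obtain
\[
|c_j-s(\mu_j)|\le\int|s'(\mu_j+x)|\,\Phi(-|x|)\dd x=O(\tau).
\]
By Cauchy--Schwarz, $|s(\Delta)-s(z)|\le\sqrt{\lambda R_+}=O(\tau)$. Hence $c_\circ=c_++O(\tau)$.

We also have $\E c_Y=0$ and $1-\lambda\le\E c_Y^2\le1$. The second relation bounds $c_\pm$, and hence $c_\circ$. The two relations then give $c_++c_-=O(p)$ and $c_+^2=1+O(p)$. After changing the sign of $s$ if necessary,
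\begin{equation}\label{eq:shape}
c_-=-1+O(\tau),\qquad c_\circ=1+O(\tau),\qquad c_+=1+O(\tau).
\end{equation}

\medskip\noindent\textbf{Step 3: The curvature is small.}
The quantity $\langle s,As\rangle$ is the least mean squared error in predicting $s(X_0)$ from $X_T$. Use the predictor
\[
g(y)=\tfrac12(c_++c_-)+\tfrac12(c_+-c_-)\tanh(\Delta_Ty).
\]
Given $Y\ne\circ$, the mean of $(c_Y-g(X_T))^2$ is $\frac14(c_+-c_-)^2\mmse(\Delta_T)=O(p)$. The event $Y=\circ$ has probability $p$, and on it $c_Y-g(X_T)=O(1)$. Together with $\E N^2=O(p)$, this gives
\begin{equation}\label{eq:H}
\langle s,As\rangle=O(p).
\end{equation}

\medskip\noindent\textbf{Step 4: The gradient has large variance.}
Let $\pi_-(y)$ be the conditional probability of $Y=-$ given $X_T=y$. For $y\le0$, we have $\varphi(y-\Delta_T)\le\varphi(y+\Delta_T)$ and
\[
p\,\varphi(y-e^{-T}z)\le e^{-\Delta_T^2/2}\varphi(y)\le\varphi(y+\Delta_T).
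\]
Since $(1-p)/2\ge1/3$, it follows that $\pi_-(y)\ge1/5$ for $y\le0$. By \eqref{eq:shape},
\[
K_Ts(X_T)=1-2\pi_-(X_T)+\E[N\mid X_T]+O(\tau).
\]
Given $Y=\circ$, the mean of $\E[N\mid X_T]$ is at most $\sqrt{\lambda/p}=O(\tau)$ in absolute value, and $X_T\sim\cN(e^{-T}z,1)$. As $T\ge1$,
\[
\E[As(X_0)\mid Y=\circ]=c_\circ-\E[K_Ts(X_T)\mid Y=\circ]\ge\tfrac25\Phi(-z/e)-O(\tau).
\]
Now $\tau=e^{-z^2/4}=o(\Phi(-z/e))$ as $z\to\infty$. Fix $z$ so large that the right-hand side is at least an absolute constant $c_1>0$. Jensen's inequality gives $\|As\|^2\ge pc_1^2$. With \eqref{eq:H}, this proves $\mathcal R_A(s)\gtrsim1/p$.\qed

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

The variance ratio is always at least one, so we may assume $\Delta_T\ge2$. For $\rho\ge1$, consider the equal mixture of $\cN(\pm\rho,1)$ and the function $h(x)=\tanh(\rho x)$. With $\rho_t=e^{-t}\rho$, we have $K_th(y)=\tanh(\rho_ty)$ and $\|h\|^2\asymp1$. Therefore
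\[
q(\rho):=\frac{\langle h,A_\Lambda h\rangle}{\|h\|^2}
=\frac2{\|h\|^2}\int\rho_t^2e^{-\rho_t^2/2}\,\E\sech^3(\rho_tZ)\,\Lambda(\mathrm dt)
\asymp\int\frac{\rho_t^2e^{-\rho_t^2/2}}{1+\rho_t}\,\Lambda(\mathrm dt).
\]
Let $\Lambda^*=\sup_{0\le t\le T}\Lambda([t-1,t])$, and choose $t_0\in[0,T]$ with $\Lambda([t_0-1,t_0])\ge\Lambda^*/2$. Put
\[
r=\sqrt{\Delta_T^2-1},\qquad\rho^{(1)}=re^T,\qquad\rho^{(2)}=e^{t_0},\qquad q_i=q(\rho^{(i)}).
\]
The interval $[t_0-1,t_0]$ gives $q_2\gtrsim\Lambda^*$. Summing over the intervals $[T-j-1,T-j]$ gives
\[
q_1\lesssim\Lambda^*\sum_{j\ge0}re^j\exp(-r^2e^{2j}/2)\lesssim\Lambda^*\Delta_T\exp(-\Delta_T^2/2).
\]

For $\theta$ near $\theta_0=0$ and constants $\alpha_1,\alpha_2>0$, define
\[
P_\theta=\bigotimes_{i=1}^2\Big[\big(\tfrac12+\alpha_i\theta\big)\cN(\rho^{(i)},1)+\big(\tfrac12-\alpha_i\theta\big)\cN(-\rho^{(i)},1)\Big].
\]
The four means have diameter at most $2\Delta$. The score is $s=s_1+s_2$ with $s_i=2\alpha_i\tanh(\rho^{(i)}x_i)$. Each $A_\Lambda s_i$ is a centered function of $x_i$ alone, so all cross terms vanish. With $I_i=\|s_i\|^2$, Cauchy--Schwarz gives $\|A_\Lambda s_2\|^2\ge q_2^2I_2$. Choose the $\alpha_i$ so that $q_1I_1=q_2I_2$. Then
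\[
\mathcal R_{A_\Lambda}(s)\ge\frac{I_1\,q_2^2I_2}{(q_1I_1+q_2I_2)^2}=\frac{q_2}{4q_1}\gtrsim\frac{\exp(\Delta_T^2/2)}{\Delta_T}.\tag*{\qedsymbol}
\]

\subsection{Proof of sharpness in Theorem~\ref{thm:mis}}\label{app:mis}

Fix $\beta\in(\kappa,1)$. By the proof of Theorem~\ref{thm:eff}, the Rayleigh quotients of $\bar A$ come arbitrarily close to both $\kappa$ and $1$. The set $\cS$ of Appendix~\ref{app:real}, formed with $P=\bar P$, is dense in $L_0^2(\bar P)$. It therefore contains $h_i=g_i/\bar f$, $i=1,2$, with
\[
\|h_1\|^2=1,\qquad\|h_2\|^2=\beta,\qquad\langle h_1,\bar Ah_1\rangle<\langle h_2,\bar Ah_2\rangle.
\]
Write $g_1,g_2$ as in \eqref{eq:g}, with a common list of means. Let $Q$ have the density $f^\delta$ of \eqref{eq:fdelta} with $f=\bar f$, and let $P^{(i)}$ have density $f^\delta+\varepsilon g_i$. For fixed $\delta$ and small $\varepsilon$, these are finite mixtures in $\GM(\Delta)$, and $g_i/f^\delta$ is bounded.

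Expand the divergences at times $0$ and $T$ to second order in $\varepsilon$. Letting first $\varepsilon\downarrow0$ and then $\delta\downarrow0$, and using $f^\delta\ge\bar f/2$ for dominated convergence, we get
\[
2\varepsilon^{-2}\KL(Q\|P^{(i)})\to\|h_i\|^2,\qquad2\varepsilon^{-2}D_T(Q,P^{(i)})\to\langle h_i,\bar Ah_i\rangle.
\]
So the denoising loss selects $P^{(1)}$ from $\{P^{(1)},P^{(2)}\}$, while the ratio of the KL divergences tends to $1/\beta$. Now let $\beta\downarrow\kappa$.\qed

\subsection{Proof of Proposition~\ref{prop:huber}}\label{app:huber}

Let $s_\theta=(\varphi(\cdot-\Delta)-\varphi(\cdot+\Delta))/f_\theta$, and let $s_{\theta,T}$ be the same function with $\Delta_T$ in place of $\Delta$. Both take values in $[-1/(1-\theta),1/\theta]$. Let $\cI(\theta)$ and $\cI_T(\theta)$ be the corresponding Fisher informations. Put
\[
\psi_\theta=s_\theta-U_Ts_{\theta,T},\qquad H(\theta)=\E_{P_\theta}[s_\theta\psi_\theta]=\cI(\theta)-\cI_T(\theta).
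\]
Then $|\psi_\theta|\le2/\eta$ and $\E_{P_\theta}\psi_\theta=0$. Since $f_{1/2}=f_\theta(1-(\theta-\frac12)s_\theta)$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:deriv}
\mathcal L'(\theta)=-\E_Q\psi_\theta=(1-\varepsilon)(\theta-\tfrac12)H(\theta)-\varepsilon\E_G\psi_\theta.
\end{equation}

We first show that $H(\theta)\asymp_\eta\kappa$. For $\Delta\ge1$ we have $\cI(\theta)\ge(\E_{P_\theta}|s_\theta|)^2\gtrsim1$, so Theorem~\ref{thm:curv} gives $H(\theta)\gtrsim\kappa$. Direct expansion, together with $f_{\theta,T}\ge2\eta\bar f_T$, shows that
\[
1-\theta(1-\theta)\cI_T(\theta)=\int\frac{\varphi(y-\Delta_T)\varphi(y+\Delta_T)}{f_{\theta,T}(y)}\dd y\le\frac{\mmse(\Delta_T)}{2\eta}.
\]
The same identity at time $0$ gives $\theta(1-\theta)\cI(\theta)\le1$. Hence $H(\theta)\le\mmse(\Delta_T)/\eta^2\lesssim_\eta\kappa$, by Proposition~\ref{prop:kappa}.

Every minimizer $\theta^*$ satisfies $(\theta^*-\frac12)\mathcal L'(\theta^*)\le0$. By \eqref{eq:deriv}, $|\theta^*-\frac12|\lesssim_\eta\varepsilon/\kappa$. The same argument with $\psi_\theta=s_\theta$ and $H=\cI$ gives the bound for the MLE.

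For the lower bound, let $G$ be the unit mass at $x=1$. As $\Delta\to\infty$, we have $\theta s_\theta(1)\to1$ uniformly on $[\eta,1-\eta]$. Moreover, $\theta s_{\theta,T}(y)\le\mathbf 1\{y>0\}$, so $\theta U_Ts_{\theta,T}(1)\le\Phi(1)<0.85$ for $T\ge1$. Thus $\psi_\theta(1)\ge1/10$ for all $\theta$ once $\Delta$ is large. By \eqref{eq:deriv}, there is $c_\eta>0$ such that $\mathcal L'(\theta)<0$ whenever $\theta<\frac12+c_\eta\varepsilon/\kappa$. Every minimizer is therefore at least $(1-\eta)\wedge(\frac12+c_\eta\varepsilon/\kappa)$.\qed

\end{document}
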